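\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amsfonts}
\newtheorem{thm}{Theorem}[section]

\begin{document}

\title{A Short Proof that Least Squares Marginals Converge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A posterior marginal can be estimated by evaluating the posterior on low discrepancy points and regressing the values on a polynomial in one co-ordinate. The main theorem of Joshi, Brown and Joe (2016) states that this estimate converges to the true marginal. We make three contributions. First, we give a short proof that uses only the normal equations, a count of sign changes and Rolle's theorem. It needs no partition of the parameter space. Second, we show by an equally short argument that two bounded continuous derivatives of the marginal suffice. Third, we show by example that one step of the original proof fails, and that the number of points must grow ahead of the degree, as it does in our proof.
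\end{abstract}

\section{Introduction}

When a model has few hyper parameters, its posterior can be explored on a deterministic point set, see, for example, Rue et al.\ (2009). Joshi, Brown and Joe (2016), hereafter JBJ, proposed using a low discrepancy sequence (LDS) for this purpose and recovering each marginal by a least squares polynomial. Their main result, JBJ Theorem 3.7, states that this polynomial converges to the marginal. Their proof cuts the parameter space into slabs and treats the polynomial as an interpolant of the slab means. The same argument appears in Joshi et al.\ (2019, Theorem 3.3).

Polynomial least squares also has a large general theory, see, for example, Cox (1988), Newey (1997), Cohen et al.\ (2013) and, for LDS points, Migliorati and Nobile (2015). The usual route to uniform convergence combines a bound on the norm of the least squares projection, obtained from orthogonal polynomials, with a bound on the best approximation error. Maran and Szepesv\'ari (2026) give a recent account for random points.

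In this paper, we use neither slabs nor projection norms. We observe that (a) as the number of points grows, the fitted polynomial tends to the $L^2$ projection of the marginal and (b) this projection interpolates the marginal somewhere. Under the hypothesis of JBJ it does not matter where. Both ingredients are classical. Step (a) is the usual consistency argument for linear regression. For step (b) and its use in error bounds, see Cheney (1966) and Phillips (1970). Our contribution is to show that these two steps are all that the theorem requires.

The rest of this section recalls the one fact about LDS that we need and fixes the notation. Section 2 describes the estimator and the existing argument. Section 3 contains the proofs, of which Theorems \ref{limit} and \ref{main} make up the whole proof of the main theorem. Examples follow in Section 4 and a discussion in Section 5.

\subsection{Low discrepancy sequences}

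Let $\Theta=[\boldsymbol{a},\boldsymbol{b})\subset\mathbb{R}^s$ be a bounded box of volume $\mathcal{V}$ and let $\mathcal{P}_N=\{\boldsymbol{\theta}_1,\ldots,\boldsymbol{\theta}_N\}\subset\Theta$. The \emph{star discrepancy} $D^*(\mathcal{P}_N)$ is the supremum, over boxes $[\boldsymbol{a},\boldsymbol{t})\subseteq\Theta$, of the absolute difference between the proportion of points and the proportion of volume in the box. An LDS has $D^*(\mathcal{P}_N)\in O(N^{-1}(\log N)^s)$. We only use that $D^*(\mathcal{P}_N)\to0$, which implies
\begin{equation}\label{weyl}
\frac1N\sum_{j=1}^N g(\boldsymbol{\theta}_j)\ \to\ \frac1{\mathcal{V}}\int_\Theta g(\boldsymbol{\theta})\,d\boldsymbol{\theta}
\quad\mbox{for every Riemann integrable } g.
\end{equation}
Indeed, (\ref{weyl}) holds for indicators of the boxes $[\boldsymbol{a},\boldsymbol{t})$ by definition, for step functions by linearity, and for $g$ by squeezing it between step functions (Kuipers and Niederreiter 1974).

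\subsection{Notation}

Let $\pi(\boldsymbol{\theta})$ be the posterior on $\Theta$, not necessarily normalised. We take $\pi$ to be Riemann integrable, and so bounded. This is the setting of JBJ, whose appeal to the Koksma--Hlawka inequality needs the stronger condition of finite Hardy--Krause variation.

Fix $k\in\{1,\ldots,s\}$ and put $I=[a_k,b_k)$, $L=b_k-a_k$ and $\mathcal{V}_{-k}=\mathcal{V}/L$. The $k^{th}$ marginal, which JBJ write as $\pi(\theta_k)$, is
\[
f(x)=\int \pi(\theta_1,\ldots,\theta_{k-1},x,\theta_{k+1},\ldots,\theta_s)\,d\boldsymbol{\theta}_{-k},\qquad x\in I.
\]
We write $\|\cdot\|$ for the supremum norm on $I$ and $\Pi_n$ for the space of polynomials of degree at most $n-1$.

\section{Approximation to the marginals using deterministic point sets}

\subsection{The least squares method}

Given the support $\Theta$, the estimator of JBJ is computed as follows.

\medskip
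\noindent\underline{\textbf{Algorithm: least squares marginal}}
\begin{enumerate}
\item Generate a point set $\mathcal{P}_N\subset\Theta$ with $N=nm$ points.
\item Let $x_j$ be the $k^{th}$ co-ordinate of $\boldsymbol{\theta}_j$ and let $y_j=\mathcal{V}_{-k}\,\pi(\boldsymbol{\theta}_j)$.
\item Return a polynomial $p_{n,m}\in\Pi_n$ that minimises $\sum_j (y_j-p(x_j))^2$ over $p\in\Pi_n$.
\end{enumerate}
Least squares is linear in the data, so $p_{n,m}$ is the polynomial $\mathcal{V}_{-k}\hat{\pi}_{LS}$ of JBJ.

\subsection{The existing argument}

JBJ Theorem 3.7 assumes that $\mathcal{P}_N$ is an LDS, split along $\theta_k$ into $n$ equal slabs of $m$ points each. It also assumes that $\|f^{(n)}\|\le C$ and $C(L/(n-1))^n\ll1$ for all $n$. It concludes that $p_{n,m}\to f$ as $m\to\infty$ and $n\to\infty$. The proofs in JBJ let $m\to\infty$ first and measure the error uniformly, so the conclusion is
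\begin{equation}\label{goal}
\lim_{n\to\infty}\ \lim_{m\to\infty}\ \|f-p_{n,m}\|=0 .
\end{equation}
Note that the order matters. In Section \ref{order} we show that the statement is false, even pointwise, if the limits are reversed or are taken jointly without restriction.

The original argument has four stages. A Kronecker product calculation shows that, for point sets with only $n$ distinct abscissae, the fit interpolates the point-wise means (JBJ Theorems 3.1 and 3.2). The interpolation error at equidistant nodes is then bounded (JBJ Theorem 3.4). Next, the fit to an LDS is asserted, by analogy, to interpolate the slab means (JBJ Theorem 3.5). Finally, the slab means are shown to approach the marginal (JBJ Theorem 3.6). The third stage is false, as we show in Section \ref{slabs}. We use none of these results.

\section{Convergence theorems}

In Theorems \ref{limit}--\ref{two}, the only assumption on the points is that $D^*(\mathcal{P}_N)\to0$ as $m\to\infty$ for each fixed $n$. This holds for every LDS. By the Glivenko--Cantelli theorem, it also holds with probability $1$ for a sequence of independent uniform points.

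\begin{thm}\label{limit}
Fix $n$. For all large $m$ the polynomial $p_{n,m}$ is unique, and as $m\to\infty$ it converges uniformly on $I$ to a polynomial $p_n\in\Pi_n$ such that
\begin{equation}\label{orth}
\int_I (f-p_n)\,q\,dx=0\quad\mbox{for all } q\in\Pi_n .
\end{equation}
\end{thm}

\begin{proof}
Let $\boldsymbol{v}(x)=(1,x,\ldots,x^{n-1})^T$ and write $p_{n,m}=\boldsymbol{v}^T\boldsymbol{c}_m$. The normal equations are $G_m\boldsymbol{c}_m=\boldsymbol{h}_m$ where, by (\ref{weyl}) and Fubini's theorem,
\begin{align*}
G_m&=\frac1N\sum_j\boldsymbol{v}(x_j)\boldsymbol{v}(x_j)^T\ \to\ G=\frac1L\int_I\boldsymbol{v}\boldsymbol{v}^T\,dx,\\
\boldsymbol{h}_m&=\frac1N\sum_j y_j\,\boldsymbol{v}(x_j)\ \to\ \boldsymbol{h}=\frac1L\int_I f\,\boldsymbol{v}\,dx .
\end{align*}
The matrix $G$ is positive definite, since the square of a nonzero polynomial has a positive integral. Hence $G_m$ is invertible for large $m$ and $\boldsymbol{c}_m\to\boldsymbol{c}=G^{-1}\boldsymbol{h}$. As $I$ is bounded, $p_{n,m}\to p_n=\boldsymbol{v}^T\boldsymbol{c}$ uniformly. The equation $G\boldsymbol{c}=\boldsymbol{h}$ is (\ref{orth}).
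\end{proof}

We can now prove the main theorem.

\begin{thm}\label{main}
If $f$ is $n$ times differentiable with $\|f^{(n)}\|\le C$, then
\[
\lim_{m\to\infty}\|f-p_{n,m}\|\le \frac{C L^n}{n!}.
\]
In particular, if $\|f^{(n)}\|\le C$ for all $n$, then (\ref{goal}) holds.
\end{thm}

\begin{proof}
By Theorem \ref{limit}, the limit equals $\|e\|$, where $e=f-p_n$.

Suppose that $e$ has fewer than $n$ zeros in $I$. Let $q(x)$ be the product of the factors $x-z$ over those zeros $z$ at which $e$ changes sign, with $q=1$ if there are none. Then $q\in\Pi_n$, while $eq$ keeps one sign and has only finitely many zeros. This contradicts (\ref{orth}).

So $e$ has distinct zeros $z_1,\ldots,z_n\in I$. Put $\omega(t)=\prod_{l=1}^n(t-z_l)$. For any other point $x\in I$, the function $t\mapsto e(t)-e(x)\omega(t)/\omega(x)$ vanishes at $x,z_1,\ldots,z_n$. By Rolle's theorem its $n^{th}$ derivative vanishes at some $\xi\in I$. Since $e^{(n)}=f^{(n)}$ and $\omega^{(n)}=n!$, this gives Cauchy's remainder formula
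\begin{equation}\label{cauchy}
e(x)=\frac{f^{(n)}(\xi)}{n!}\,\omega(x).
\end{equation}
Finally, $|\omega(x)|\le L^n$ and $L^n/n!\to0$.
\end{proof}

This completes the proof of JBJ Theorem 3.7. Note that the equal slabs and the condition $C(L/(n-1))^n\ll1$ were not needed. The two remaining theorems are supplements.

In their exponential example, JBJ allow $C$ to depend on $n$. The next theorem covers every such reading of their hypothesis, because it puts no condition on the higher derivatives. The uniform convergence of $p_n$ for twice continuously differentiable functions is classical (Isaacson and Keller 1966). Our proof borrows from spectral methods the fact that the Legendre differential operator commutes with the $L^2$ projection (Canuto et al.\ 2006), but it needs no Legendre polynomials.

\begin{thm}\label{two}
If $f$ has a bounded continuous second derivative on $I$, then (\ref{goal}) holds.
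\end{thm}

\begin{proof}
By Theorem \ref{limit}, we must show that $e=f-p_n$ tends uniformly to $0$. After an affine change of variable, $I=[0,1)$. Put $w(x)=x(1-x)$ and $Au=(wu')'$, so that $A$ maps $\Pi_n$ into itself. Since $e$ and $e'$ are bounded and $w(0)=w(1)=0$, integration by parts and (\ref{orth}) give
\[
\int_0^1 (Ae)\,q\,dx=-\int_0^1 w\,e'q'\,dx=\int_0^1 e\,(Aq)\,dx=0\quad\mbox{for all }q\in\Pi_n.
\]
Thus $Ap_n$ is the $L^2$ projection of $Af$ on $\Pi_n$. Polynomials are dense in $L^2(0,1)$, so $\varepsilon_n=\|Ae\|_{L^2}\to0$.

Taking $q=1$ shows that $Ae$ has integral zero. Hence, by the Cauchy--Schwarz inequality,
\[
|w(x)e'(x)|=\left|\int_0^1\big(\mathbf{1}_{\{t<x\}}-x\big)\,(Ae)(t)\,dt\right|\le\varepsilon_n\sqrt{w(x)} .
\]
By (\ref{orth}), $e$ also has integral zero, so it vanishes somewhere. Therefore
\[
\|e\|\le\int_0^1|e'|\,dx\le\varepsilon_n\int_0^1\frac{dx}{\sqrt{x(1-x)}}\le4\varepsilon_n\to0 .\qedhere
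\]
\end{proof}

JBJ also treat grid-like point sets, which have $m$ points on each of $n$ fixed hyperplanes $\theta_k=z_l$. Let $\bar y_l$ be the mean of the $y_j$ on the $l^{th}$ hyperplane. As in JBJ, the points are chosen so that $\bar y_l\to f(z_l)$ as $m\to\infty$. For a grid or an LDS in each hyperplane, this follows from (\ref{weyl}) in dimension $s-1$ when $\pi$ is Riemann integrable on the hyperplanes. For uniform random points it holds with probability $1$ by the law of large numbers.

\begin{thm}\label{grid}
For such point sets, with any distinct $z_1,\ldots,z_n\in I$, if $\|f^{(n)}\|\le C$ then
\[
\lim_{m\to\infty}\|f-p_{n,m}\|\le\frac{C}{n!}\,\sup_{x\in I}\prod_{l=1}^n|x-z_l|\le\frac{CL^n}{n!}.
\]
\end{thm}

\begin{proof}
Up to a term free of $p$, the sum of squares equals $m\sum_l(\bar y_l-p(z_l))^2$. So $p_{n,m}$ interpolates the $\bar y_l$ and, by Lagrange's formula, converges uniformly to the $p\in\Pi_n$ that interpolates $f$ at the $z_l$. The derivation of (\ref{cauchy}) now applies to $e=f-p$.
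\end{proof}

Taking Chebyshev nodes or equidistant nodes gives JBJ Theorems 3.3 and 3.4 respectively.

\section{Examples}

The first example illustrates the hypotheses, and the other two justify the claims made in Section 2.2. In those two, $\Theta=[0,1)^2$, $k=1$ and
\[
\mathcal{P}_N=\{(j/N,u_j):\ j=0,\ldots,N-1\}
\]
is the Hammersley set, where $u_j$ is the base $2$ radical inverse of $j$ and $u_0=0$. This is an LDS (Niederreiter 1992), and each of the $n$ slabs contains exactly $m$ of its points.

\subsection{Exponential and multi-modal distributions}

Let $f(x)=\lambda \exp(-\lambda x)$ on $[0,b)$. Then $\|f^{(n)}\|=\lambda^{n+1}$, so for $\lambda>1$ no single constant bounds all the derivatives. Theorem \ref{main} still bounds the limiting error by $\lambda(\lambda b)^n/n!$, which tends to $0$. A multi-modal marginal, such as a finite mixture of normal densities, is covered by Theorem \ref{two} without any calculation.

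\subsection{The fit need not pass through the slab means}\label{slabs}

Let $P(t)=(5t^3-3t)/2$ and $\pi(\boldsymbol{\theta})=1+P(2\theta_1-1)$, and take $n=2$. Since $P$ is orthogonal to $1$ and $t$ on $[-1,1]$, Theorem \ref{limit} shows that $p_{2,m}\to1$ uniformly. But $P$ is odd and $\int_0^1P(t)\,dt=-1/8$, so the two slab means tend to $9/8$ and $7/8$. For large $m$, the fitted line therefore equals neither slab mean at any point of $I$. This contradicts JBJ Theorem 3.5.

\subsection{The order of the limits}\label{order}

Let $\pi(\boldsymbol{\theta})=2\theta_2$, so that $f\equiv1$ and $y_j=2u_j$. Let $r_j=y_j-p_{n,m}(j/N)$ be the residuals. Then $r_0=-p_{n,m}(0)$, and comparing the fit with the constant polynomial $1$ gives $\sum_j r_j^2\le N$.

Let $T_n$ be the Chebyshev polynomial of degree $n$, for which $T_n(1)=1$, $T_n'(1)=n^2$ and $|T_n|\le1$ on $[-1,1]$. Then the Fej\'er-type polynomial
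\[
q(x)=\frac{1-T_n(1-2x)}{2n^2x}
\]
lies in $\Pi_n$, and satisfies $q(0)=1$ and $0\le q(x)\le1/(n^2x)$ on $(0,1]$. The normal equations give $\sum_j q(j/N)\,r_j=0$. Hence, by the Cauchy--Schwarz inequality,
\[
|p_{n,m}(0)|=\Big|\sum_{j=1}^{N-1}q(j/N)\,r_j\Big|
\le\frac{N}{n^2}\Big(\sum_{j\ge1}\frac1{j^2}\Big)^{1/2}\sqrt N\le\sqrt{\frac{2m^3}{n}} .
\]
So $p_{n,m}(0)\to0\ne f(0)$ if $n\to\infty$ with $m$ fixed, and also if $m\to\infty$ with $n=m^4$. Note that the argument applies unchanged to Korobov lattices, since they too contain the origin and have first co-ordinates $j/N$.

\section{Discussion}

The original proof prescribes interpolation nodes in advance and then has to connect the least squares polynomial to them. Orthogonality supplies the nodes instead, and the factor $1/n!$ makes their location irrelevant. This removes the partition, the Kronecker products, the limit of shrinking slabs, the estimate for equidistant nodes and the Koksma--Hlawka inequality. It also lets one argument serve for both LDS points and random points.

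Convergence does hold with $m$ and $n$ growing together, provided $m$ grows fast enough. By Theorem \ref{limit} there is an $m_0(n)$ such that $\|p_{n,m}-p_n\|\le1/n$ whenever $m\ge m_0(n)$, and (\ref{goal}) then gives $p_{n,m}\to f$ as $n\to\infty$ with $m\ge m_0(n)$. Section \ref{order} shows that some restriction of this kind is necessary. Like JBJ, we give no explicit value for $m_0(n)$, and we assume that the support is known and the posterior is evaluated exactly.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}

\item Canuto, C., Hussaini, M.Y., Quarteroni, A. and Zang, T.A. (2006). \emph{Spectral Methods: Fundamentals in Single Domains}. Springer.

\item Cheney, E.W. (1966). \emph{Introduction to Approximation Theory}. McGraw-Hill.

\item Cohen, A., Davenport, M.A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. \emph{Foundations of Computational Mathematics}, \textbf{13}, 819--834.

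\item Cox, D.D. (1988). Approximation of least squares regression on nested subspaces. \emph{Annals of Statistics}, \textbf{16}, 713--732.

\item Isaacson, E. and Keller, H.B. (1966). \emph{Analysis of Numerical Methods}. Wiley.

\item Joshi, C., Brown, P.T. and Joe, S. (2016). Improving grid based Bayesian methods. arXiv:1609.09174.

\item Joshi, C., Brown, P.T. and Joe, S. (2019). On approximating the shape of one dimensional functions. arXiv:1911.03045.

\item Kuipers, L. and Niederreiter, H. (1974). \emph{Uniform Distribution of Sequences}. Wiley.

\item Maran, D. and Szepesv\'ari, C. (2026). Beyond least squares: uniform approximation and the hidden cost of misspecification. arXiv:2612.22499.

\item Migliorati, G. and Nobile, F. (2015). Analysis of discrete least squares on multivariate polynomial spaces with evaluations at low-discrepancy point sets. \emph{Journal of Complexity}, \textbf{31}, 517--542.

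\item Newey, W.K. (1997). Convergence rates and asymptotic normality for series estimators. \emph{Journal of Econometrics}, \textbf{79}, 147--168.

\item Niederreiter, H. (1992). \emph{Random Number Generation and Quasi-Monte Carlo Methods}. SIAM.

\item Phillips, G.M. (1970). Error estimates for best polynomial approximations. In A. Talbot (ed.), \emph{Approximation Theory}. Academic Press.

\item Rue, H., Martino, S. and Chopin, N. (2009). Approximate Bayesian inference for latent Gaussian models by using integrated nested Laplace approximations. \emph{Journal of the Royal Statistical Society, Series B}, \textbf{71}, 319--392.

\end{list}

\end{document}
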